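# How Well Does Peeling Balance a Simple Graph? Sharp p-norm Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract**

The peeling algorithm orients a graph in linear time by repeatedly removing a vertex of minimum degree and directing its remaining edges outwards. It is known to approximate the minimum $p$-norm of the out-degrees within a factor of 2. We ask what the true factor is on simple graphs, and answer the question for two benchmarks.

Against the best acyclic orientation, the ratio is exactly $2/(p+1)^{1/p}$ for every real $p\ge 2$, however ties are broken. In particular, peeling is a $4/3$-approximation, and no better, for the APX-hard problem of ordering the vertices to minimize the sum of squared out-degrees. This sum is the cost of a standard triangle listing algorithm, and the best previous bounds on the ratio that we know of were $9/7$ and $4$.

Against the best unrestricted orientation, the ratio is exactly $((2^p+1)/3)^{1/p}$ for every real $p\ge1$. This follows from an inequality for all convex costs that is tight on odd cliques.

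**Keywords and phrases** Graph Orientation, Peeling, Local Degeneracy, Minimizing the $p$-norm

## 1 Introduction

Orienting a graph is a basic form of load balancing: each edge is a job that one of its endpoints must take. Minimum-degree peeling is a standard way to do it. It is fast, and it produces an acyclic orientation, as many subgraph listing algorithms require [5, 9].

Bernstein, Kopelowitz, Pettie, Porat and Stein [1] studied peeling under the $p$-norm of the out-degrees, and gave a guarantee of 2 for all $p$ at once. This constant is right for $p=\infty$, but for $p=1$ every orientation is optimal. What happens in between?

**Why the constant matters.** Listing triangles by examining pairs of out-neighbors has a cost governed by the sum of squared out-degrees. A factor of 2 in the 2-norm leaves open the possibility that a better vertex order cuts this sum by three quarters. We show that no order cuts it by more than one quarter.

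### 1.1 Peeling and two benchmarks

Let $G=(V,E)$ have $n$ vertices and $m\ge 1$ edges. Graphs are simple unless we say otherwise. Peeling repeatedly deletes a vertex $v$ of minimum current degree. We write $d_v$ for this degree, which is the out-degree of $v$ in the resulting orientation. Ties may be broken arbitrarily.

We compare $d$ with the out-degree vector $x$ of another orientation. If $x$ is arbitrary, the comparison measures peeling as a load balancer. If $x$ is acyclic, it measures peeling against all other vertex orders.

### 1.2 Our results

Our main result determines the ratio against acyclic orientations for $p\geq 2$.

▶ **Theorem 1.** *Let $2\le p<\infty$. For every simple graph, every execution of peeling, and every acyclic orientation with out-degree vector $x$,*
$$\|d\|_p\le \frac{2}{(p+1)^{1/p}}\,\|x\|_p .$$
*The constant cannot be lowered, under any tie-breaking rule.*

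For $p=2$ this reads $\sum d_v^2\le\frac43\sum x_v^2$. Some restriction on $p$ is needed, since the inequality fails for $p=3/2$ (Section 4). We do not determine the ratio against acyclic orientations for $1<p<2$.

**Results for arbitrary orientations.** The clique on $2k+1$ vertices can be oriented with all out-degrees equal to $k$, while peeling produces $0,1,\dots,2k$. No simple graph has its loads spread out more than this.

▶ **Theorem 2.** *Let $\varphi$ be convex on the nonnegative integers. For every simple graph and every orientation with out-degree vector $x$,*
$$\sum_{v}\varphi(d_v)\le\sum_v\frac{\varphi(0)+\varphi(1)+\dots+\varphi(2x_v)}{2x_v+1}.$$

▶ **Corollary 3.** *For $1\le p<\infty$, every simple graph and every orientation,*
$$\|d\|_p\le\min\left\{\Big(\frac{2^p+1}{3}\Big)^{1/p},\ \frac{2+n/m}{(p+1)^{1/p}}\right\}\|x\|_p .$$
*The first factor is attained by the triangle.*

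All acyclic orientations of a triangle have the same cost. So the first factor is also the exact worst-case price of requiring an orientation to be acyclic. Parallel edges change the answer.

▶ **Theorem 4.** *For $1\le p<\infty$, every loopless multigraph and every orientation, $\|d\|_p\le 2^{1-1/p}\|x\|_p$. The factor is attained by a pair of parallel edges.*

### 1.3 Overview and Techniques for Arbitrary Orientations

We group the vertices into *shells* by their local degeneracy, the parameter used in [1]. In shell $K$ all out-degrees are at most $K$ and their average is at least $K/2$. These facts give Theorem 4, but they would allow half of the values to be $K$ and half to be $0$.

The key observation is that a similar averaging holds at every lower threshold. For each $q\le K$, the values below $q$ form runs in the peeling order, and each run has average at least $(q-1)/2$. The sequence $K,K-1,\dots,0$ meets all of these constraints with equality, and this is why cliques are extremal.

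### 1.4 Overview and Techniques for Acyclic Orientations

For $p=2$, Theorem 2 gives $\sum d_v^2\le\frac43\sum x_v^2+\frac m3$. Removing the last term requires acyclicity.

A run whose average is below $q/2$ has fewer than $q$ edges to later vertices. Together with the vertex before it, it therefore induces a graph that almost has minimum degree $q$. Any acyclic orientation gives large out-degrees to the first few vertices of such a graph. Thus, at thresholds well above $K/2$, either peeling is better balanced than on a clique or the competing orientation is unbalanced too. This gain pays for the low thresholds. One calculation covers all $K\ge11$, and a table covers the smaller shells.

### 1.5 Related work

Peeling is the smallest-last ordering of Matula and Beck [10], and local degeneracy is the core number of Seidman [12]. Peeling minimizes the maximum out-degree among acyclic orientations (see [2]), so against that benchmark its ratio for $p=\infty$ is 1.

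**Related work on acyclic orientations.** Lécuyer, Jachiet, Magnien and Tabourier [9] proved that minimizing the sum of squared out-degrees over vertex orders is NP-hard. See also [11] for recent work on orders for triangle listing.

Apart from [1], the closest work is that of Borsik and Madarasi [3]. For each integer $p\ge2$, they show that minimizing the sum of $p$-th powers is APX-hard on simple graphs, and they give a $2^p$-approximation. For peeling with $p=2$, they bound the ratio by the degeneracy and by $4\sum_{i\le n}1/i$, and they give examples with ratio tending to $9/7$. Theorems 1 and 4 lower $2^p$ to $2^p/(p+1)$ on simple graphs and to $2^{p-1}$ on multigraphs.

**Related work on peeling.** Lemma 5 below uses the degree counting behind Charikar's analysis of peeling for the densest subgraph [4]. Lemma 6 is an instance of Edmonds' greedy principle [6]; see also [3, Theorem 3.1]. Cutting a function at a level and averaging over the resulting intervals is a familiar device in the study of reverse Hölder inequalities [8]. Iterated peeling converges to the optimal fractional out-degree vector [7], whereas we study a single pass.

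## 2 Peeling Versus Arbitrary Orientations

Write $z_+=\max(z,0)$. Let $v_1,\dots,v_n$ be the peeling order, and let $\ell_{v_i}=\max_{j\le i}d_{v_j}$. This is the local degeneracy of $v_i$ [1, Lemma 16]. The *shell* $V_K=\{v:\ell_v=K\}$, if nonempty, is an interval of the order whose first vertex has out-degree $K$.

For an interval $B$, let $e(B)$ count the edges inside $B$. Let $o(B)$ count the edges between $B$ and the vertices peeled after $B$. The next two lemmas also hold for loopless multigraphs.

▶ **Lemma 5.** *If $B$ is an interval with first vertex $u$, then $\sum_{v\in B}d_v=e(B)+o(B)$ and $2e(B)+o(B)\ge d_u|B|$. In particular, the average of $d$ on $V_K$ is at least $K/2$.*

**Proof.** The identity counts the edges deleted with $B$. Just before $u$ is deleted, the degrees in $B$ sum to $2e(B)+o(B)$, and each is at least $d_u$. ◀

▶ **Lemma 6.** *If $\lambda$ is nondecreasing, then $\sum_v\lambda(\ell_v)d_v\le\sum_v\lambda(\ell_v)x_v$ for every orientation.*

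**Proof.** The set $U_k=\{v:\ell_v\ge k\}$ is a suffix of the order. Hence $\sum_{U_k}d_v=e(U_k)\le\sum_{U_k}x_v$, with equality for $k=0$. Add these relations with weight $\lambda(0)$ for $k=0$ and weight $\lambda(k)-\lambda(k-1)$ for $k\ge1$. ◀

**Proof of Theorem 4.** We may assume $p>1$. On $V_K$ we have $d_v^p\le K^{p-1}d_v$ and $\sum(2d_v-K)\ge0$. Therefore
$$\sum_{V_K}d_v^p\le\sum_{V_K}\Big(pK^{p-1}d_v-\tfrac{p-1}{2}K^p\Big).$$
Sum over $K$, and use Lemma 6 to replace $d_v$ by $x_v$ on the right. Each resulting term is at most $2^{p-1}x_v^p$, because it is the value at $x_v$ of the tangent to $2^{p-1}z^p$ at $z=K/2$. Two parallel edges give $d=(2,0)$ and $x=(1,1)$. ◀

**Runs**

From now on $G$ is simple. Fix a nonempty shell $V_K$ with $K\ge1$, and let $N=|V_K|$. For $0\le q\le K$ define the following sums over the vertices $v\in V_K$ with $d_v<q$:
$$M_q=\sum 1,\qquad S_q=\sum(q-d_v),\qquad \Delta_q=\sum(q-2d_v).$$
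Lemma 5 gives $S_K\le KN/2$. For $q\ge1$,
$$M_q=S_q-S_{q-1},\qquad \Delta_q=2S_q-qM_q=qS_{q-1}-(q-2)S_q. \tag{1}$$

For $1\le q\le K$, a *$q$-run* is a maximal nonempty interval $R\subseteq V_K$ on which $d_v<q$. The vertex $u$ just before $R$ lies in $V_K$. It has $d_u=q$, because one deletion lowers the minimum degree by at most one.

The run has *length* $\rho=|R|$, *deficit* $\delta=\sum_{v\in R}(q-2d_v)$, and *block* $B=R\cup\{u\}$. For fixed $q$ the blocks are disjoint, the lengths sum to $M_q$, and the deficits sum to $\Delta_q$.

▶ **Lemma 7.** *Every $q$-run satisfies $\delta\le q-o(B)$ and $2e(B)\ge q\rho+\delta$. If $\delta>0$, then $\rho\ge q$. Consequently $\delta\le\rho$ for every run, and*
$$\Delta_q\le M_q,\qquad\text{or equivalently}\qquad (q+1)S_{q-1}\le(q-1)S_q. \tag{2}$$

**Proof.** By Lemma 5, $\delta=q\rho-2(e(B)+o(B)-q)$ and $2e(B)+o(B)\ge q(\rho+1)$. Hence $\delta\le q-o(B)$, and $2e(B)\ge q\rho+q-o(B)\ge q\rho+\delta$. If $\delta>0$, then $\rho(\rho+1)\ge2e(B)>q\rho$, so $\rho\ge q\ge\delta$. Summing over the runs and using (1) gives (2). ◀

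**Proof of Theorem 2.** For affine $\varphi$ the two sides are equal, since $\sum d_v=\sum x_v=m$. On a finite range of nonnegative integers, a convex function is an affine function plus a nonnegative combination of the functions $(t-j)_+$ with integer $t\ge1$. So we may assume $\varphi(j)=(t-j)_+$.

Let $h(k)$ be the average of $\varphi(0),\dots,\varphi(k)$. Then $h(k)=t-k/2$ for $k\le t$, and $h(k)=\frac{t(t+1)}{2(k+1)}$ for $k\ge t-1$. Thus $h$ is a convex sequence. Define
$$\Lambda_K(z)=\frac{t(t+1)}{K(K+1)}(K-z)\quad\text{for }K\ge t,\qquad \Lambda_K=\Lambda_t\quad\text{for }K<t .$$
For $K\ge t$, the affine function $k\mapsto\Lambda_K(k/2)$ agrees with $h$ at $K-1$ and at $K$. By convexity, $\Lambda_K(x_v)\le h(2x_v)$ for all $K$ and $v$.

If $K\le t$, then $\varphi(d_v)=\Lambda_K(d_v)$ on $V_K$. If $K>t$, iterating (2) gives
$$\sum_{V_K}\varphi(d_v)=S_t\le\frac{t(t+1)}{K(K+1)}S_K=\sum_{V_K}\Lambda_K(d_v).$$
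The slope of $\Lambda_K$ is nondecreasing in $K$, so Lemma 6 yields
$$\sum_v\varphi(d_v)\le\sum_v\Lambda_{\ell_v}(d_v)\le\sum_v\Lambda_{\ell_v}(x_v)\le\sum_vh(2x_v).\qquad ◀$$

**Proof of Corollary 3.** Apply Theorem 2 with $\varphi(j)=j^p$. For an integer $k\ge1$, bounding $j^p$ by its chords on $[0,k]$ and $[k,2k]$ gives
$$\frac1{2k+1}\sum_{j=0}^{2k}j^p\le\frac{k+2^{p-1}(k+1)}{2k+1}\,k^p\le\frac{1+2^p}{3}\,k^p .$$
This proves the first bound. The triangle attains it, with $d=(2,1,0)$ and $x=(1,1,1)$.

By comparison with an integral, the same average is at most $(2k+1)^p/(p+1)$. Hence $(p+1)^{1/p}\|d\|_p\le2\|x\|_p+n^{1/p}$. The second bound follows because $\|x\|_p\ge n^{1/p}m/n$. ◀

## 3 Peeling Versus Acyclic Orientations

In this section $x$ comes from an acyclic orientation. The upper bound reduces to a statement about one shell that does not involve $p$. We state it, deduce the upper bound, and then prove it. Integrals are oriented, so every term on the right below is nonnegative.

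▶ **Lemma 8.** *For every shell $V_K$ and every real $t\ge0$,*
$$\sum_{v\in V_K}\int_{d_v}^K\mathbf 1[z\ge t]\,(z-2d_v)\,dz\ \le\ \sum_{v\in V_K}\int_K^{2x_v}\mathbf 1[z\ge t]\,(2x_v-z)\,dz .$$

**Proof of the upper bound in Theorem 1.** Lemma 8 remains true with the weight $p(p-1)z^{p-2}$ in place of $\mathbf 1[z\ge t]$. For $p=2$, take $t=0$. For $p>2$, integrate against $p(p-1)(p-2)t^{p-3}\,dt$. Evaluating the integrals gives
$$\sum_{V_K}\big((p+1)d_v^p-2pK^{p-1}d_v+(p-1)K^p\big)\le\sum_{V_K}\big((2x_v)^p-2pK^{p-1}x_v+(p-1)K^p\big).$$
Summing over $K$ and applying Lemma 6, we get
$$(p+1)\sum_v d_v^p-2^p\sum_vx_v^p\le2p\sum_v\ell_v^{p-1}(d_v-x_v)\le0.\qquad ◀$$

**Charging deficits to the acyclic orientation**

Fix a nonempty shell $V_K$ with $K\geq 1$, and put $c=\lceil K/2\rceil$. For an integer $a\ge0$ and a run with block $B$, let
$$I_a=\sum_{v\in B}(x_v-c-a)_+,\qquad J_a=\sum_{v\in V_K}(x_v-c-a)_+ .$$

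▶ **Claim 9.** *Let $c\le q\le K$. Every $q$-run with $\delta>0$ satisfies*
$$\delta\le q-\binom{q-c-a+1}{2}+I_a\qquad\text{for }0\le a\le q-c, \tag{$A_a$}$$
$$\delta\le(2c-q)\rho-c(c-1)+2I_0. \tag{$C$}$$

**Proof.** By Lemma 7, $\rho\ge q$. List $B$ as $w_0,\dots,w_\rho$ so that the acyclic orientation directs every edge inside $B$ forwards. Let $o_i$ count the neighbors of $w_i$ that are peeled after $B$.

Just before the first vertex of $B$ is peeled, all degrees are at least $q$. So $w_i$ has at least $q-o_i$ neighbors in $B$. At most $i$ of them precede it in the list, and hence $x_{w_i}\ge q-o_i-i$. Summing over $0\le i\le q-c-a$ gives $I_a\ge\binom{q-c-a+1}2-o(B)$. Together with $\delta\le q-o(B)$, this proves $(A_a)$.

The vertex $w_i$ has at most $\min(c,\rho-i)+(x_{w_i}-c)_+$ out-neighbors in $B$. Therefore $e(B)\le c\rho-\binom c2+I_0$. Together with $2e(B)\ge q\rho+\delta$, this proves $(C)$. ◀

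We will take convex combinations of these inequalities, and replace any remaining constant $b$ by the upper bound $(b_+/q)\rho$. The result has the form $\delta\le\theta\rho+\sum_a\gamma_aI_a$ with nonnegative coefficients, so it also holds for runs with $\delta\le0$. Summing over the disjoint blocks gives
$$\Delta_q\le\theta M_q+\sum_a\gamma_aJ_a. \tag{3}$$
The next lemma combines such bounds across thresholds. We prove it at the end of the section.

▶ **Lemma 10.** *There are reals $y_1,\dots,y_K$ and $W_2,\dots,W_K\ge0$ such that:*

1. *$y_{q-1}S_{q-1}+\Delta_q\le y_qS_q+W_q$ for $2\le q\le K$.*
2. *$y_q\ge\frac12+\frac1{q+1}$ for $1\le q<K$.*
3. *$y_K\le\frac12$ if $K$ is even, and $y_K\le\frac12+\frac1K$ if $K$ is odd.*
4. *$\sum_qW_q\le\Gamma J_0+4\sum_{a\ge1}J_a$, where $\Gamma=2$ if $K$ is even and $\Gamma=4$ if $K$ is odd.*

**Proof of Lemma 8.** If $t\ge K$, the left side is zero, so assume $t<K$. Let $Q_v$ be the term of $v$ on the right side. Put $i_v=(x_v-c)_+$ and $g=\min(1,K-t)$.

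If $x_v\ge c$, then $Q_v=(2x_v-K)^2/2$. If $x_v<c$, then $2x_v\le K-1$, so $Q_v\ge\int_{K-g}^K(z-K+1)\,dz=g-g^2/2$. In either case,
$$Q_v\ge\begin{cases}2i_v^2&\text{if $K$ is even,}\\ g-g^2/2+2i_v^2+2i_v&\text{if $K$ is odd.}\end{cases} \tag{4}$$

For an integer $1\le j\le K$ and $z\in(j-1,j]$, the sum of $z-2d_v$ over the vertices of $V_K$ with $d_v<z$ equals $\Delta_j-(j-z)M_j$. Put $q=\lfloor t\rfloor+1$ and $f=q-t\in(0,1]$. The left side of the lemma is then
$$P+\sum_{j=q+1}^K\Delta_j-\frac{S_K-S_q}2,\qquad\text{where }P=f\Delta_q-\frac{f^2}2M_q. \tag{5}$$
By (2), $P\le(f-f^2/2)\Delta_q\le(\Delta_q)_+/2$.

Suppose first that $q=K$, so that (5) equals $P$ and $f=g$. If $K$ is odd, then $P\le(g-g^2/2)N$, since $\Delta_K\le M_K\le N$. If $K$ is even, then $(C)$ gives $\Delta_K\le2J_0$, so $P\le\sum_v i_v$. In both cases (4) finishes the proof.

Now suppose that $q<K$, so that $g=1$. By (1) and (2), $2S_q\ge(q+1)\Delta_q$. Property 2 then gives $P\le S_q/(q+1)\le(y_q-\frac12)S_q$. Applying property 1 for $q+1,\dots,K$ shows that (5) is at most
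$$\big(y_K-\tfrac12\big)S_K+\sum_jW_j .$$
By property 3 and $S_K\le KN/2$, the first term is at most $0$ for even $K$ and at most $N/2$ for odd $K$. By property 4, the second term is at most $\sum_v\big(\Gamma i_v+2i_v(i_v-1)\big)$. By (4), the total is at most $\sum_vQ_v$. ◀

**Large shells**

**Proof of Lemma 10 for $K\ge11$.** Here $c\ge6$. We define numbers $b_1,\dots,b_{2c}\geq 0$. For $q\le c+1$, put $b_q=q$, with no extra term. For $q=c+s$ with $s\ge2$, use the following table.

| $s$ | $b_q$ | Extra term | Source |
|---|---|---|---|
| $2$ | $c+1$ | $I_1$ | $A_1$ |
| $3$ | $c-3$ | $I_0$ | $A_0$ |
| $4$ | $c-5$ | $\frac34I_0+\frac14I_1$ | $\frac34A_0+\frac14A_1$ |
| $5$ | $c-6$ | $\frac14I_0+\frac34I_1$ | $\frac14A_0+\frac34A_1$ |
| $\ge6$ | $(c-s-3)_+$ | $I_{\lfloor s/4\rfloor}$ | $A_{\lfloor s/4\rfloor}$ |

For $q\le K$, every $q$-run has deficit at most $b_q$ plus the extra term. The last row uses $\binom{s-\lfloor s/4\rfloor+1}{2}\ge2s+3$. This is immediate for $s=6,7$, and for $s\ge8$ the binomial coefficient is at least $21s/8$.

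Thus (3) gives $\Delta_q\le\theta_qM_q+W_q$, where $\theta_q=b_q/q$ and $W_q$ is the extra term with $J$ in place of $I$. The coefficients of $J_0$ sum to 2, and those of any other $J_a$ sum to at most 4. This is property 4.

The sequence $\theta_q$ is nonincreasing, and $b_{2c}=0$. The sum $\sum_{q>c}b_q$ equals $5c-12$ for $6\le c\le8$, and $(c^2-7c+48)/2$ for $c\ge9$. In both cases it is at most $c^2/2$. Define
$$Z_q=\sum_{j=q+1}^{2c}\Big(\frac j2-b_j\Big)\quad(q\ge 0),\qquad y_q=\frac12+\frac{Z_q}{\binom{q+1}2}\quad(q\ge1).$$
Then $Z_0\ge\frac{c(2c+1)}2-\frac{c(c+1)}2-\frac{c^2}2=0$. Property 3 follows from $Z_{2c}=0$ and $Z_{2c-1}=c$.

Property 2 asks for $Z_q\ge q/2$. If $\theta_{q+1}\le\frac12$, all terms of $Z_q$ are nonnegative, and the last one is $c\ge q/2$. Otherwise all summands in $Z_q=Z_0+\sum_{j\le q}(b_j-j/2)$ are nonnegative, so $Z_q\ge\sum_{j\le\min(q,c)}j/2\ge q/2$.

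For property 1, note that $\binom{q+1}2y_q=Z_0+\sum_{j\le q}j\theta_j$. This implies $y_{q-1}\ge\theta_q$ and $(q+1)y_q=(q-1)y_{q-1}+2\theta_q$. Using (2),
$$y_{q-1}S_{q-1}+\theta_qM_q=(y_{q-1}-\theta_q)S_{q-1}+\theta_qS_q\le\Big((y_{q-1}-\theta_q)\frac{q-1}{q+1}+\theta_q\Big)S_q=y_qS_q.\qquad ◀$$

**Small shells**

**Proof of Lemma 10 for $K\le10$.** Start with $y_1=1$, which settles $K=1$. By (1), a bound of the form (3) can be written as
$$(q+\theta)S_{q-1}\le(q+\theta-2)S_q+\sum_a\gamma_aJ_a.$$
Multiply by $\nu_q=(q+y_{q-1})/(q+\theta)$ and subtract $(q-2)S_q$ from both sides. This gives property 1 with
$$y_q=y_{q-1}+2-2\nu_q,\qquad W_q=\nu_q\sum_a\gamma_aJ_a .$$

At the initial thresholds, which are not listed below, we use $\delta\le\rho$. This keeps $y_q=1$ and $W_q=0$. At the other thresholds we use the listed bounds. Fractions are exact and decimals are rounded.

| $K$ | $q$ | Bound on $\delta$ | Source | $\nu_q$ | $y_q$ |
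|---|---|---|---|---|---|
| 2 | 2 | $\frac25\rho+\frac65I_0$ | $\frac35C+\frac25(\delta\le\rho)$ | $5/4$ | $1/2$ |
| 3 | 3 | $\frac23\rho+I_0$ | $A_0$ | $12/11$ | $9/11$ |
| 4 | 4 | $\frac43I_0$ | $\frac23C+\frac13(\delta\le4)$ | $5/4$ | $1/2$ |
| 5 | 4 | $\frac34\rho+I_0$ | $A_0$ | $20/19$ | $17/19$ |
| | 5 | $\frac13\rho+\frac{10}9I_0$ | $\frac89A_0+\frac19C$ | $21/19$ | $13/19$ |
| 6 | 5 | $\frac13\rho+\frac{10}9I_0$ | $\frac89A_0+\frac19C$ | $9/8$ | $3/4$ |
| | 6 | $\frac23I_0+\frac23I_1$ | $\frac23A_1+\frac13C$ | $9/8$ | $1/2$ |
| 7 | 5 | $\frac45\rho+I_0$ | $A_0$ | 1.0345 | 0.9310 |
| | 6 | $\frac12\rho+I_0$ | $A_0$ | 1.0663 | 0.7984 |
| | 7 | $\frac17\rho+I_0$ | $A_0$ | 1.0918 | 0.6149 |
| 8 | 6 | $\frac12\rho+\frac12I_0+\frac32I_1$ | see below | $14/13$ | $11/13$ |
| | 7 | $\frac17\rho+I_0$ | $A_0$ | 1.0985 | 0.6492 |
| | 8 | $\frac27I_0+\frac67I_1$ | $\frac67A_1+\frac17C$ | 1.0812 | 0.4869 |
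| 9 | 7 | $\frac47\rho+I_0$ | $A_0$ | 1.0566 | 0.8868 |
| | 8 | $\frac14\rho+I_0$ | $A_0$ | 1.0772 | 0.7324 |
| | 9 | $I_0$ | $A_0$ | 1.0814 | 0.5697 |
| 10 | 7 | $\frac67\rho+I_1$ | $A_1$ | 1.0182 | 0.9636 |
| | 8 | $\frac14\rho+I_0$ | $A_0$ | 1.0865 | 0.7906 |
| | 9 | $\frac34I_0+\frac14I_1$ | $\frac34A_0+\frac14A_1$ | 1.0878 | 0.6149 |
| | 10 | $I_1$ | $A_1$ | 1.0615 | 0.4919 |

For $K=8$ and $q=6$, consider a run with $\delta>0$. Inequality $(C)$ says that $(\rho+I_0)/2\ge3+\delta/4$, which suffices if $\delta\le4$. Since $q$ is even, so is $\delta$, and the only other case is $\delta=6$. Then $(A_1)$ gives $I_1\ge1$, so the listed bound is at least $\frac92+\frac32=6$.

Properties 2 and 3 can be read from the last column. For property 4, the coefficients in $\sum_qW_q$ are at most the following.

| $K$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
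| $J_0$ | $3/2$ | $12/11$ | $5/3$ | 2.29 | 2 | 3.20 | 1.95 | 3.22 | 1.91 |
| $J_1$ | 0 | 0 | 0 | 0 | $3/4$ | 0 | 2.55 | 0 | 2.36 |

All are within the allowed bounds. ◀

## 4 The Lower Bound

Cliques do not show that Theorem 1 is tight, because all of their vertex orders are equivalent. We use a long, narrow graph instead. Sweeping along its length gives nearly equal out-degrees, but peeling is forced to strip it one row at a time.

**Proof of the lower bound in Theorem 1.** Take a grid of vertices with $T\ge2$ rows and $L\ge9$ columns, the columns being numbered $1,\dots,L$ and arranged in a cycle. Call the vertices in columns 1 to 4 *seeds*. Add edges as follows.

- Join two vertices in the same row if their columns are at cyclic distance at most 4.
- Join two vertices in different rows if their columns are at cyclic distance exactly 4.
- Add a clique $X$ on $2T+9$ new vertices, and join one fixed vertex of $X$ to every grid vertex that is not a seed.

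Grid vertices have degree at most $2T+7$, so $X$ is peeled last. We claim that every execution removes the rows one at a time.

Suppose that all remaining rows are intact, and let $D$ be the degree of their non-seeds at this moment. The *shortfall* of a grid vertex is $D$ minus its current degree. Initially seeds have shortfall 1 and non-seeds have shortfall 0. So a seed of some row $Y$ is removed first.

After $a\in\{1,2,3\}$ seeds of $Y$ have been removed, its other seeds have shortfall $a+1$. Seeds of other rows still have shortfall 1, and non-seeds have shortfall at most $a$. Hence the four seeds of $Y$ go first.

From then on, the remaining vertex of $Y$ in the lowest-numbered column has shortfall at least 4. A vertex in another row has only two neighbors in $Y$, so its shortfall is at most 3. Thus all of $Y$ is removed before any other vertex, which proves the claim.

If $j$ rows are peeled after the row of $v$, then $d_v\ge2j$. Therefore
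$$\sum_vd_v^p\ge L\sum_{j=0}^{T-1}(2j)^p\ge\frac{2^p}{p+1}\,L\,(T-1)^{p+1}.$$

Now order the grid by column, put $X$ last, and direct all edges forwards. A vertex in columns $5,\dots,L$ has out-degree at most $4+(T-1)+1=T+4$. The other $6T+9$ vertices have out-degree at most $2T+8$. So this acyclic orientation satisfies
$$\sum_vx_v^p\le LT(T+4)^p+(6T+9)(2T+8)^p .$$
Letting $L\to\infty$ and then $T\to\infty$, the quotient of the two bounds tends to $2^p/(p+1)$. ◀

**Small exponents**

Take $k$ disjoint triangles, and join each to the next by a path of length two. Peeling may remove the $k-1$ middle vertices first, which gives $\sum d_v^p=k(2^p+1)+(k-1)2^p$.

Alternatively, direct the paths forwards and orient each triangle acyclically, with its sink at the start of its outgoing path if it has one. This gives $\sum x_v^p=k(2^p+1)+2(k-1)$.

The ratio tends to $(2^{p+1}+1)/(2^p+3)$. At $p=2$ this is the value $9/7$ obtained in [3]. At $p=3/2$ it exceeds $1.14$, whereas $2^p/(p+1)<1.14$. Hence the upper bound of Theorem 1 does not extend to all $p\ge1$.
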